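# A safeguarded Solodov–Svaiter type proximal point algorithm for a convex function on a complete uniformly convex Busemann space

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sudo proved that the Solodov–Svaiter iteration converges to the nearest minimiser of a convex function on a Hadamard space whose half-spaces are convex. We show that a Hadamard manifold admits this conclusion only if it has dimension at most two or constant curvature. We also give a safeguarded iteration which contains Sudo's as a special case and needs no convexity of half-spaces. For a proper lower semicontinuous convex function with a minimiser, and for parameters bounded away from zero, it converges to the nearest minimiser on every complete uniformly convex Busemann space. The same holds on every complete CAT($\kappa$) space with $\kappa>0$ and diameter less than $\pi/(2\sqrt\kappa)$.

2020 *Mathematics subject classification.* 52A41, 53C20, 90C25

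*Key words and phrases.* Busemann space, Hadamard manifold, convex minimisation, proximal point algorithm, projection method.

## 1 Introduction

Let $f$ be a convex function on a geodesic space $H$, and let $u\in H$. Our problem is to approximate the minimiser of $f$ nearest to $u$ by means of the resolvents $R_{rf}$, without requiring $r$ to tend to infinity.

In a Hilbert space, the method of Solodov and Svaiter [18] solves this problem by repeatedly projecting $u$ onto the intersection of two half-spaces. The underlying construction is due to Haugazeau [11]. There are versions for smooth uniformly convex Banach spaces [15] and for flat Hadamard spaces [10]. On a general Hadamard space, Sudo used the scalar product $g_x$ of the tangent space to define the half-spaces

$$S(x,w)=\{z\in H\mid g_x(\log_x z,\log_x w)\le 0\},$$

and obtained the following result.

**Theorem 1.1** (Sudo [19, Theorem 3.2]). *Let $H$ be a Hadamard space in which every $S(x,w)$ is convex. Let $f\colon H\to\left]-\infty,\infty\right]$ be a proper lower semicontinuous convex function with a minimiser, and let $\inf_n r_n>0$. Starting from $x_1=u\in H$, put*

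$$y_n=R_{r_nf}x_n,\qquad H_n=S(y_n,x_n),\qquad W_n=S(x_n,u),\qquad x_{n+1}=P_{H_n\cap W_n}u .$$

*Then $\{x_n\}$ converges to $P_{\operatorname{Min}f}u$.*

The assumption on half-spaces is restrictive. It holds on Hadamard manifolds of constant curvature [9], but it already fails on $\mathbb H^2\times\mathbb R$ [6, Example 4.11]. One may hope to drop it by taking for $x_{n+1}$ any point of $H_n\cap W_n$ nearest to $u$. Theorem 4.1 rules this out. On every Hadamard manifold of dimension at least three and nonconstant curvature, and for every sequence $\{r_n\}$ as above, that iteration fails for some Lipschitz convex function and some $u$.

The iteration therefore needs a safeguard. We allow the projection step whenever it is justified, and otherwise project $y_n$ onto a ball centred at $u$ whose radius is determined by the half-spaces. Our main result, Theorem 3.3, contains Theorem 1.1 and extends it as follows.

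- The half-spaces need not be convex.
- The space may be any complete uniformly convex Busemann space, for instance a Hadamard space or a nonsmooth uniformly convex Banach space. It may also be a complete CAT($\kappa$) space with $\kappa>0$ and diameter less than $\pi/(2\sqrt\kappa)$.
- A minimiser is not assumed to exist. The radii increase to $d(u,\operatorname{Min}f)$, so they are bounded exactly when there is one.

On Hadamard spaces we also obtain a version given by explicit formulae, with a rate for the function values when a minimiser exists (Theorem 3.4).

Halpern type methods are known to converge without convexity of half-spaces on Hadamard spaces [17] and, with another resolvent, on admissible complete CAT(1) spaces [13]. They use an auxiliary sequence of weights, and their analysis relies on quasinonexpansiveness of the resolvent. That property can fail in our setting, even for metric projections in a Banach space, and the proof of Theorem 3.3 does not use it.

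Several ideas behind the safeguard come from elsewhere. The distinction between two kinds of steps resembles that between serious and null steps in bundle methods [12]. For a fixed radius, the safeguard is a backward–backward step; see [2]. Minimising over balls of growing radius appears in the root-finding method of van den Berg and Friedlander [3].

## 2 Preliminaries

Let $(H,d)$ be a uniquely geodesic space. We write $[x,y]$ for the segment joining $x$ and $y$, and $tx\oplus(1-t)y$ for its point at distance $t\,d(x,y)$ from $y$. Convexity of sets and functions refers to these segments. The closed ball with centre $u$ and radius $\rho$ is $B(u,\rho)$, and $d(u,\emptyset)=\infty$. Functions take values in $\left]-\infty,\infty\right]$, and $\operatorname{Min}f$ is the set of minimisers of $f$.

We call $H$ *uniformly convex* if the following hold.

**(U1)** The function $d(w,\cdot)$ is convex for every $w\in H$.

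**(U2)** For all $b,\varepsilon>0$ there is $\eta>0$ such that

$$d\left(w,\tfrac12x\oplus\tfrac12y\right)\le\max\{d(w,x),d(w,y)\}-\eta$$

whenever this maximum is at most $b$ and $d(x,y)\ge\varepsilon$.

We call $H$ a *Busemann space* if

$$d(tx\oplus(1-t)z,\ ty\oplus(1-t)z)\le t\,d(x,y)$$

for $x,y,z\in H$ and $t\in[0,1]$. Hadamard spaces and closed convex subsets of uniformly convex Banach spaces are complete uniformly convex Busemann spaces. A CAT($\kappa$) space with $\kappa>0$ and diameter less than $\pi/(2\sqrt\kappa)$ is also uniformly convex: (U1) follows by comparison with the sphere, and (U2) from the 2-uniform convexity proved by Ohta [16].

The next two lemmas are standard; compare [1, 8]. We prove them under the present assumptions.

**Lemma 2.1.** *Let $H$ be a complete uniformly convex space and $u\in H$. Let $\{C_n\}$ be a decreasing sequence of nonempty closed convex sets with $\rho=\lim_n d(u,C_n)<\infty$. If $z_n\in C_n$ and $\limsup_n d(u,z_n)\le\rho$, then $\{z_n\}$ converges to a point $z\in\bigcap_nC_n$ with $d(u,z)=\rho$.*

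*Proof.* For $k\ge n$, the midpoint $v$ of $z_n$ and $z_k$ lies in $C_n$. Hence

$$\max\{d(u,z_n),d(u,z_k)\}-d(u,v)\le\sup_{j\ge n}d(u,z_j)-d(u,C_n).$$

The right-hand side tends to $0$, so $\{z_n\}$ is a Cauchy sequence by (U2). Its limit has the stated properties. $\square$

In particular, a nonempty closed convex set $C$ has a point $P_Cu$ nearest to $u$, which is unique by (U2). For a ball, $P_{B(u,\rho)}y$ is the point of $[u,y]$ at distance $\min\{\rho,d(u,y)\}$ from $u$.

**Lemma 2.2.** *Let $f$ be a proper lower semicontinuous convex function on a complete uniformly convex space $H$, and let $x\in H$. Then $f\ge-a-b\,d(x,\cdot)$ for some $a,b\ge0$. For each $r>0$, the function $f+d(x,\cdot)^2/(2r)$ has a unique minimiser, denoted by $R_{rf}x$.*

*Proof.* Choose $z_0$ with $f(z_0)<\infty$. If $f$ were unbounded below on $B(z_0,1)$, Lemma 2.1 would give a common point of the sets $\{f\le-n\}$, which is impossible. Thus $f\ge f(z_0)-b$ on this ball for some $b\ge0$. By convexity, $f\ge f(z_0)-b\,d(z_0,\cdot)$ outside it. This proves the first assertion.

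Consequently, $f+d(x,\cdot)^2/(2r)$ is bounded below, and its sublevel sets are bounded, closed and convex. It has a minimiser by Lemma 2.1. If $y$ and $y'$ are minimisers with midpoint $v$, convexity of $f$ gives

$$2d(x,v)^2\ge d(x,y)^2+d(x,y')^2.$$

By (U1) these three distances are equal, and then $y=y'$ by (U2). $\square$

We define half-spaces without tangent spaces. For $x,w\in H$, let

$$S(x,w)=\{z\in H\mid d(w,x)\le d(w,v)\text{ for all }v\in[x,z]\}.$$

Then $x\in S(x,w)$ and $S(x,x)=H$. Moreover, $C\subset S(P_Cw,w)$ for every nonempty closed convex set $C$.

Suppose for a moment that $H$ is a Hadamard space. The convex function $t\mapsto d(w,tz\oplus(1-t)x)^2$ has right derivative $-2g_x(\log_xz,\log_xw)$ at $0$, and

$$2g_x(\log_xz,\log_xw)\ge d(x,z)^2+d(x,w)^2-d(z,w)^2; \tag{2.1}$$

see [7, 14] or [19, Theorems 2.1 and 2.2]. Hence our definition of $S(x,w)$ agrees with the one in the introduction, and

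$$d(w,z)^2\ge d(w,x)^2+d(x,z)^2\qquad\text{for }z\in S(x,w). \tag{2.2}$$

These sets are closed, since segments depend continuously on their endpoints. We shall also use the four-point inequality of Hadamard spaces [1, Section 1.2]:

$$d(x,z)^2+d(y,u)^2\le d(x,u)^2+d(y,z)^2+2d(x,y)d(u,z). \tag{2.3}$$

The following property will take the place of convexity of half-spaces. We say that $H$ has *stable half-spaces* if, for every $u\in H$ and all bounded sequences $\{x_k\}$ and $\{y_k\}$ with

$$\inf_kd(x_k,y_k)>0,\qquad d(u,x_k)+d(x_k,y_k)-d(u,y_k)\to0, \tag{2.4}$$

we have $d(u,y_k)-d(u,S(y_k,x_k))\to0$.

**Theorem 2.3.** *Every uniformly convex Busemann space has stable half-spaces. So does every CAT($\kappa$) space with $\kappa>0$ and diameter less than $\pi/(2\sqrt\kappa)$.*

*Proof.* Assume (2.4), and put $a_k=d(u,y_k)$ and $\delta_k=d(x_k,y_k)$. After discarding finitely many terms, both sequences are bounded away from $0$. Since $y_k\in S(y_k,x_k)$, it suffices to show that $d(u,z)\ge a_k-o(1)$ uniformly for $z\in S(y_k,x_k)$.

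Let $H$ be a uniformly convex Busemann space. Put

$$\theta_k=\min\{1,\delta_k/a_k\},\qquad x_k'=\theta_ku\oplus(1-\theta_k)y_k.$$

Then $\inf_k\theta_k>0$, $d(y_k,x_k')\le\delta_k$ and $d(u,x_k')\le d(u,x_k)$. The midpoint $v_k$ of $x_k$ and $x_k'$ satisfies $d(u,v_k)\le d(u,x_k)$, and therefore

$$d(y_k,v_k)\ge a_k-d(u,x_k)=\delta_k-o(1).$$

By (U2), $d(x_k,x_k')\to0$. For $z\in S(y_k,x_k)$, the Busemann inequality gives

$$\theta_ka_k\le\delta_k\le d(x_k,\theta_kz\oplus(1-\theta_k)y_k)\le d(x_k,x_k')+\theta_kd(u,z).$$

Dividing by $\theta_k$ proves the first assertion.

For the second, we may assume that $\kappa=1$. Let $\alpha_k$ be the spherical comparison angle at $y_k$ of the triangle with vertices $u,x_k,y_k$. By the spherical law of cosines and (2.4),

$$\sin a_k\sin\delta_k\,(1-\cos\alpha_k)=\cos(a_k-\delta_k)-\cos d(u,x_k)\to0.$$

Thus the Alexandrov angles satisfy $\angle_{y_k}(u,x_k)\le\alpha_k\to0$.

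By the first variation formula [4, Corollary II.3.6], for $w,z\ne y$ the derivative of $d(w,\cdot)$ at $y$ along $[y,z]$ is $-\cos\angle_y(w,z)$. Hence each $z\in S(y_k,x_k)\setminus\{y_k\}$ satisfies $\angle_{y_k}(x_k,z)\ge\pi/2$, and so $\angle_{y_k}(u,z)\ge\pi/2-\alpha_k$. The same formula and (U1) yield

$$d(u,z)\ge a_k-d(y_k,z)\cos\angle_{y_k}(u,z)\ge a_k-\frac\pi2\alpha_k .\qquad\square$$

## 3 Safeguarded Solodov–Svaiter type proximal point algorithm

We begin with two facts about resolvents. In both lemmas, $f$ is a proper lower semicontinuous convex function on a complete uniformly convex space $H$.

**Lemma 3.1.** *Let $y=R_{rf}x$. Then $\{f\le f(y)\}\subset S(y,x)$, and for every $z\in H$,*

$$r(f(y)-f(z))\le d(x,y)\bigl(d(x,z)-d(x,y)\bigr). \tag{3.1}$$

*Proof.* If $f(z)\le f(y)$ and $v\in[y,z]$, then $f(v)\le f(y)$. The definition of $y$ now gives $d(x,v)\ge d(x,y)$, which proves the inclusion.

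Next let $f(z)<\infty$ and $\delta=d(x,y)$. Comparing $y$ with $tz\oplus(1-t)y$ and using (U1), we get

$$f(y)+\frac{\delta^2}{2r}\le tf(z)+(1-t)f(y)+\frac{\bigl(\delta+t(d(x,z)-\delta)\bigr)^2}{2r}.$$

Rearranging, dividing by $t$ and letting $t\to0+$ gives (3.1). $\square$

**Lemma 3.2.** *Let $u\in H$, and let $\rho$ be a real number with $\rho\le d(u,\operatorname{Min}f)$. Let $x_n\in B(u,\rho)$ and $y_n=R_{s_nf}x_n$, where $\inf_ns_n>0$. If $d(x_n,y_n)\to0$, then $\rho=d(u,\operatorname{Min}f)$, and both $\{x_n\}$ and $\{y_n\}$ converge to $P_{\operatorname{Min}f}u$.*

*Proof.* By (3.1), $\limsup_nf(y_n)\le f(z)$ for every $z\in H$. Thus $f(y_n)\to\inf f$. The closed convex sets

$$C_n=\Bigl\{z\in H\Bigm| f(z)\le\sup_{k\ge n}f(y_k)\Bigr\}$$

decrease, and their intersection is $\operatorname{Min}f$. Since $y_n\in C_n$, the limit $\rho'=\lim_nd(u,C_n)$ is at most $\rho$.

Lemma 2.1, applied to the points $P_{C_n}u$, gives a minimiser at distance $\rho'$ from $u$. Hence $\rho'=\rho=d(u,\operatorname{Min}f)$. Applying Lemma 2.1 to $\{y_n\}$ completes the proof. $\square$

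We can now prove the main theorem. By Theorem 2.3, it applies to complete uniformly convex Busemann spaces, and to complete CAT($\kappa$) spaces with $\kappa>0$ and diameter less than $\pi/(2\sqrt\kappa)$.

**Theorem 3.3.** *Let $H$ be a complete uniformly convex space with stable half-spaces. Let $f$ be a proper lower semicontinuous convex function on $H$, and let $\inf_nr_n>0$. For $u\in H$, set $x_1=u$, $\rho_1=0$ and $m_1=1$. Given $x_n$, $\rho_n$ and $m=m_n$, put*

$$\begin{aligned}
y_n&=R_{r_mf}x_n;\\
H_n&=S(y_n,x_n);\\
W_n&=S(x_n,u);\\
E_n&=H_n\cap H_m\cap W_m;\\
\rho_{n+1}&=\max\{\rho_n,d(u,E_n)\},
\end{aligned}$$

*and take one of the following steps.*

- **(P)** *This step is available if some $c\in E_n$ satisfies $E_n\subset S(c,u)$. Put $x_{n+1}=c$ and $m_{n+1}=n+1$.*
- **(R)** *This step is always available. Put $x_{n+1}=P_{B(u,\rho_{n+1})}y_n$ and $m_{n+1}=m_n$.*

*However the steps are chosen, each $\rho_n$ is finite, $d(u,x_n)\le\rho_n$, and $\{\rho_n\}$ increases to $d(u,\operatorname{Min}f)$. In particular, $f$ has a minimiser if and only if $\{\rho_n\}$ is bounded. In that case, $\{x_n\}$ and $\{y_n\}$ converge to $P_{\operatorname{Min}f}u$.*

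The point $c$ in (P) is a point of $E_n$ nearest to $u$. If the half-spaces are closed and convex, then (P) is always available, with $c=P_{E_n}u$. Taking it at every step gives $m_n=n$ and $E_n=H_n\cap W_n$, so Theorem 1.1 is a special case. In general we make no claim about how often (P) is available. Note that step (R) leaves the resolvent parameter unchanged.

*Proof.* Let $L_n=\{f\le\min_{k\le n}f(y_k)\}$. This set is nonempty and contains $\operatorname{Min}f$. We show by induction that $L_n\subset E_n$. Write $m=m_n$. Lemma 3.1 gives $L_n\subset H_n\cap H_m$. If $m=1$, then $W_m=H$. If $m>1$, then $x_m$ was produced by (P), and

$$L_n\subset L_{m-1}\subset E_{m-1}\subset S(x_m,u)=W_m.$$

This proves the inclusion.

It follows that each $\rho_n$ is finite and at most $d(u,\operatorname{Min}f)$. Both steps give $d(u,x_{n+1})\le\rho_{n+1}$. Put $\rho=\lim_n\rho_n$. If $\rho=\infty$, then $\operatorname{Min}f$ is empty and we are done. Assume that $\rho<\infty$, and put

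$$\delta_n=d(x_n,y_n),\qquad e_n=d(x_{n+1},y_n),\qquad \mu_n=f(y_n)+\frac{\delta_n^2}{2r_{m_n}}.$$

By Lemma 3.2, it remains to prove that $\delta_n\to0$.

Suppose that step $n$ is (R). Then $e_n\le\delta_n$, because $x_n\in B(u,\rho_{n+1})$. Comparing $y_{n+1}$ with $y_n$ in the definition of the resolvent, we obtain

$$\mu_{n+1}\le\mu_n-\frac{\delta_n^2-e_n^2}{2r_{m_n}}\le\mu_n. \tag{3.2}$$

*Case 1: step (P) is taken only finitely many times.* For all large $n$, the parameter $r_{m_n}$ is a constant $r$ and (3.2) holds. By Lemma 2.2, there are $a,b\ge0$ such that

$$\mu_n\ge-a-b(\rho+\delta_n)+\frac{\delta_n^2}{2r}$$

for these $n$. Hence $\{\delta_n\}$ and $\{y_n\}$ are bounded, and $\{\mu_n\}$ converges. By (3.2), we have $(\delta_n-e_n)^2\le\delta_n^2-e_n^2\to0$.

Suppose that $\delta_n\ge\varepsilon>0$ along a subsequence. For its large indices, $e_n>0$, and so $e_n=d(u,y_n)-\rho_{n+1}$. Therefore

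$$0\le d(u,x_n)+\delta_n-d(u,y_n)\le\delta_n-e_n\to0.$$

Since $\rho_{n+1}\ge d(u,E_n)\ge d(u,H_n)$, stability of half-spaces gives

$$e_n\le d(u,y_n)-d(u,H_n)\to0$$

along this subsequence. This contradicts $\delta_n\ge\varepsilon$ and $\delta_n-e_n\to0$. Thus $\delta_n\to0$.

*Case 2: step (P) is taken infinitely many times.* We first adapt the argument of [18, 19]. Let $k_1<k_2<\cdots$ be the values of $\{m_n\}$, and put $c_j=x_{k_j}$. Then $c_{j+1}\in H_{k_j}\cap W_{k_j}$.

Since $c_{j+1}\in W_{k_j}$, both $c_{j+1}$ and the midpoint of $[c_j,c_{j+1}]$ are at distance at least $d(u,c_j)$ from $u$. Thus $\{d(u,c_j)\}$ is nondecreasing and bounded, and (U2) gives $d(c_j,c_{j+1})\to0$. Since $c_{j+1}\in H_{k_j}$, we obtain

$$\delta_{k_j}\le d(c_j,c_{j+1})\to0.$$

By Lemma 3.2, $f$ has a minimiser and $c_j\to p=P_{\operatorname{Min}f}u$.

Now take any $n$, and let $m=m_n$. Steps $m,\dots,n-1$ are all (R). By (3.2) and the definition of $y_m$,

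$$f(p)+\frac{\delta_n^2}{2r_m}\le\mu_n\le\mu_m\le f(p)+\frac{d(x_m,p)^2}{2r_m}.$$

Hence $\delta_n\le d(x_{m_n},p)\to0$. $\square$

On a Hadamard space, a suitable radius for step (R) can be computed from three distances. We do not claim that the following rate is optimal.

**Theorem 3.4.** *Let $f$ be a proper lower semicontinuous convex function with a minimiser on a Hadamard space $H$, and let $r>0$. For $x_1=u\in H$ and $\rho_1=0$, put*

$$\begin{aligned}
y_n&=R_{rf}x_n;\\
\ell_n&=\frac{d(u,y_n)^2+d(x_n,y_n)^2-d(u,x_n)^2}{2d(x_n,y_n)};\\
\rho_{n+1}&=\max\{\rho_n,\ell_n\};\\
x_{n+1}&=P_{B(u,\rho_{n+1})}y_n,
\end{aligned}$$

*where $\ell_n=0$ if $x_n=y_n$. Then $\{x_n\}$ converges to $p=P_{\operatorname{Min}f}u$, and for every $n$,*

$$d(u,x_n)\le d(u,p),\qquad f(y_n)-f(p)\le\frac{5\,d(u,p)^2}{r\sqrt n}.$$

*Proof.* We may assume that $D=d(u,p)>0$. Define $\delta_n$, $e_n$ and $\mu_n$ as before, with the constant parameter $r$. Then $e_n\le\delta_n$ and (3.2) hold for every $n$.

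By Lemma 3.1 and (2.2), we have $\delta_n^2\le d(x_n,p)^2-d(y_n,p)^2$. Together with (2.3), this gives $\ell_n\le D$. Consequently,

$$d(u,x_n)\le\rho_n\le D,\qquad \delta_n\le d(x_n,p)\le2D.$$

We claim that $\delta_ne_n\le D(\delta_n-e_n)$. This is clear if $e_n=0$. Otherwise, put $a=d(u,x_n)$ and $b=d(u,y_n)$. Then $e_n=b-\rho_{n+1}$, and

$$2\delta_ne_n\le2\delta_n(b-\ell_n)=(a+\delta_n-b)(a+b-\delta_n).$$

The first factor on the right lies in $[0,\delta_n-e_n]$, and the second lies in $[0,2a]\subset[0,2D]$. This proves the claim.

It follows that $\delta_n^2\le(D+\delta_n)(\delta_n-e_n)$, and hence $\delta_n^2-e_n^2\ge\delta_n^3/(3D)$. Put $\gamma_n=r(\mu_n-f(p))/D^2$. Then $\gamma_1\le1/2$, and (3.1) gives $\gamma_n\le2\delta_n/D$. By (3.2),

$$0\le\gamma_{n+1}\le\gamma_n-\frac{\delta_n^3}{6D^3}\le\gamma_n-\frac{\gamma_n^3}{48}.$$

Thus $\gamma_{n+1}^{-2}\ge\gamma_n^{-2}+1/24$ whenever $\gamma_{n+1}>0$, and so $\gamma_n\le\sqrt{24/n}$. This gives the rate and shows that $\delta_n\to0$. Convergence follows from Lemma 3.2. $\square$

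## 4 The iteration without a safeguard on a Hadamard manifold

We finish with a converse of Theorem 1.1. A Hadamard manifold is a complete, simply connected, finite-dimensional smooth Riemannian manifold of nonpositive sectional curvature. On it, $g_x$ is the Riemannian scalar product $\langle\cdot,\cdot\rangle$.

We use the Codazzi equation and Schur's theorem, for which we refer to [5], and the Hessian comparison theorem. Step 1 below follows the classical argument for Cartan's axiom of planes.

**Theorem 4.1.** *Let $M$ be a Hadamard manifold, and fix a sequence $\{r_n\}$ with $\inf_nr_n>0$. The following are equivalent.*

1. *$M$ has dimension at most two or constant sectional curvature.*
2. *Every half-space $S(x,w)$ of $M$ is convex.*
3. *For every Lipschitz convex function $f$ on $M$ with a minimiser and every $u\in M$, there is a sequence $\{x_n\}$ converging to $P_{\operatorname{Min}f}u$ such that $x_1=u$ and each $x_{n+1}$ is a point of $S(R_{r_nf}x_n,x_n)\cap S(x_n,u)$ nearest to $u$.*

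*Proof.* Assume (1), and let $w\ne x$. The boundary of $S(x,w)$ is $\exp_x((\log_xw)^\perp)$. It is a point, a geodesic line or a totally geodesic hyperplane, and hence is convex. A segment with endpoints in $S(x,w)$ therefore cannot leave $S(x,w)$. This proves (2). Theorem 1.1 shows that (2) implies (3).

Suppose now that (1) fails. We construct $f$ and $u$ for which the fourth iterate, if it exists, is farther from $u$ than $\operatorname{Min}f$ is.

*Step 1: a half-space with curved boundary.* Let $\mathrm{Rm}$ be the curvature tensor. There are $y\in M$ and orthonormal vectors $X,Y,\nu\in T_yM$ with

$$\langle\mathrm{Rm}(X,Y)X,\nu\rangle\ne0.$$

Otherwise, $Y\mapsto\mathrm{Rm}(X,Y)X$ would be a multiple of the identity on $X^\perp$ for every unit vector $X$. Tangent planes with a common line would then have the same curvature, and so would all tangent planes at a given point. Since $\dim M\ge3$, Schur's theorem would make the curvature constant.

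Let $N=\exp_y(\nu^\perp)$, and let $\mathbf n$ be its unit normal field with $\mathbf n_y=\nu$. Let $h(V,V')=\langle\nabla_VV',\mathbf n\rangle$ be its second fundamental form. Since $N$ is a union of geodesics through $y$, we have $h_y=0$. By the Codazzi equation,

$$(\nabla_Xh)(Y,X)-(\nabla_Yh)(X,X)=\pm\langle\mathrm{Rm}(X,Y)X,\nu\rangle\ne0.$$

By polarisation, there are unit vectors $Z,V\in T_yN$ with $(\nabla_Zh)(V,V)\ne0$. Changing the sign of $Z$ if necessary, we make this number positive. Perturbing $V$ and changing its sign if necessary, we also arrange that $\langle Z,V\rangle<0$.

For $t>0$, put $x=\exp_y(tZ)\in N$. Let $v\in T_xN$ be the parallel translate of $V$ in $N$ along this curve. There is $\beta>0$ such that, for all small $t$,

$$h(v,v)\ge\beta t,\qquad\langle v,\log_xy\rangle>0. \tag{4.1}$$

*Step 2: the anchor.* Put $K=6+4r_1/r_2$ and

$$u=\exp_x(Kt\,\mathbf n_x),\qquad w=\exp_y(2t\nu),\qquad c=\exp_w(-\log_wu).$$

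Use normal coordinates at $y$, rescaled by $1/t$. As $t\to0$, the rescaled metric converges smoothly on bounded sets to the Euclidean one. The points $y,x,w,u,c$ converge respectively to

$$0,\qquad Z,\qquad 2\nu,\qquad Z+K\nu,\qquad -Z-(K-4)\nu.$$

Since $\sqrt{4+(K-4)^2}<K-3$, for small $t$ we have

$$d(u,w)=d(c,w)>(K-2)t,\qquad\max\{d(c,x),d(c,y)\}<(K-3)t. \tag{4.2}$$

The ball $B(c,d(c,w))$ contains $x$, and $w$ is its point nearest to $u$. Hence $x\in S(w,u)$.

The half-space $S(y,w)$ has boundary $N$, and it does not contain $u$ when $t$ is small. Any of its points nearest to $u$ is the foot of a perpendicular from $u$ to $N$ of length at most $Kt$. The normal exponential map of $N$ is injective near the zero vector at $y$. Therefore, for small $t$,

$$x\text{ is the unique point of }S(y,w)\cap S(w,u)\text{ nearest to }u. \tag{4.3}$$

Let $\varphi=d(u,\cdot)^2/2$, and let $A$ be its Hessian at $x$, viewed as a positive definite operator. We have $\nabla\varphi(x)=-Kt\,\mathbf n_x$. The curvature is bounded near $y$, so Hessian comparison gives $\|A-I\|=O(t^2)$. Expanding $A^{-1}$ about $I$, we obtain

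$$\langle Av,v\rangle-\langle A^{-1}v,v\rangle^{-1}=O(t^4).$$

We can therefore fix $t$ so small that (4.1)–(4.3) hold and

$$\langle Av,v\rangle-Kt\,h(v,v)<\langle A^{-1}v,v\rangle^{-1}. \tag{4.4}$$

*Step 3: a point that the iteration passes.* Let $q=q(s)$ be the geodesic of $N$ with $q(0)=x$ and $q'(0)=v$. Its acceleration in $M$ at $s=0$ is $h(v,v)\mathbf n_x$. Hence, as $s\to0+$,

$$\varphi(q)-\varphi(x)=\frac{s^2}2\bigl(\langle Av,v\rangle-Kt\,h(v,v)\bigr)+O(s^3). \tag{4.5}$$

We claim that, for small $s>0$,

$$d(u,z)>d(u,q)\qquad\text{for all }z\in S(q,x)\cap S(x,u). \tag{4.6}$$

Suppose that $z$ belongs to this intersection and $\varphi(z)\le\varphi(q)$. Put $\zeta=\log_xz$ and $\xi=\log_xq=sv+O(s^2)$. Since $z\in S(x,u)$, we have $\langle\nabla\varphi(x),\zeta\rangle\ge0$. Moreover, (2.2) gives

$$|\zeta|^2\le2(\varphi(z)-\varphi(x))=O(s^2).$$

Since $z\in S(q,x)$, inequalities (2.1) and (2.2) give

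$$2\langle\zeta,\xi\rangle\ge d(x,z)^2+d(x,q)^2-d(q,z)^2\ge2|\xi|^2.$$

By the Cauchy–Schwarz inequality, $|\xi|^4\le\langle A\zeta,\zeta\rangle\langle A^{-1}\xi,\xi\rangle$. Taylor's formula now yields

$$\varphi(z)-\varphi(x)\ge\frac12\langle A\zeta,\zeta\rangle-O(s^3)\ge\frac{s^2}2\langle A^{-1}v,v\rangle^{-1}-O(s^3),$$

with constants independent of $z$. For small $s$, this contradicts (4.4) and (4.5). Thus (4.6) holds.

We fix $s>0$ so small that, in addition,

$$d(c,q)<(K-3)t,\qquad d(x,q)\le\frac{2tr_3}{r_2},\qquad\langle\log_qx,\log_qy\rangle<0. \tag{4.7}$$

The last inequality can be arranged by (4.1), because $s^{-1}\log_qx\to-v$.

*Step 4: the function.* Let $C=[y,q]$. Since $q\in N\subset S(y,w)$, we have $P_Cw=y$. By (4.7), $y\in S(q,x)$, and so $P_Cx=q$. Define

$$f_0=\frac{2t}{r_2}\,d(\cdot,C),\qquad f_1=\frac{4t^2}{r_2}+\frac{d(u,w)}{r_1}\bigl(d(\cdot,c)-d(w,c)\bigr),\qquad f=\max\{f_0,f_1\}.$$

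The function $f$ is Lipschitz and convex, and $f(w)=f_0(w)=f_1(w)$. By (4.2), (4.7) and the convexity of $d(\cdot,c)$,

$$f_1<\frac{4t^2}{r_2}-\frac{(K-2)t^2}{r_1}<0\qquad\text{on }C.$$

Hence $f=f_0=0$ on $C$, and $\operatorname{Min}f=C$.

Let $F$ be a nonempty closed convex set and $L>0$. By the triangle inequality, the resolvent of $L\,d(\cdot,F)$ with parameter $r$ moves a point $z$ along $[z,P_Fz]$ by the distance $\min\{rL,d(z,F)\}$. Therefore

$$R_{r_1f_1}u=w,\qquad R_{r_2f_0}w=y,\qquad R_{r_3f_0}x=q.$$

In each of these identities, $f$ dominates the function used and agrees with it at the resulting point. The identities thus remain true with $f$ in place of $f_0$ and $f_1$.

Consider any sequence generated from $x_1=u$ by the rule in (3). By (2.2), the unique point of $S(w,u)$ nearest to $u$ is $w$, so $x_2=w$. By (4.3), $x_3=x$. By (4.6), $d(u,x_4)>d(u,q)$. Finally, $x_{n+1}\in S(x_n,u)$ implies $d(u,x_{n+1})\ge d(u,x_n)$. Hence

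$$d(u,x_n)\ge d(u,x_4)>d(u,q)\ge d(u,\operatorname{Min}f)$$

for all $n\ge4$. No subsequence converges to $P_{\operatorname{Min}f}u$, and (3) fails. $\square$
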